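# The Price of a Hidden Regime: Renting Resources under Stationary Markov-Modulated Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a service provider that rents one of $n$ resource levels in each time-slot, after seeing that slot's demand, and pays a metric cost to change level. Demand comes from a stationary hidden Markov model with $m$ regimes, such as the Gilbert–Elliott model. We ask how much the provider loses by not seeing the regime. We give one randomized policy that knows nothing about the model. Its expected cost is at most $O(\log^2 m\,(\log\log m)^2)$ times that of the best online policy that knows the model and sees the current regime, plus a term independent of the horizon and the mixing time. The factor does not depend on $n$ or on the costs. The same policy is $O(\log^2 n)$-competitive against an oblivious adversary, though it is not computationally efficient. We also construct systems with several request types in which every policy that sees only the demand loses a factor $\Omega(\log^2 m/(\log\log m)^2)$, even if it knows the model. The worst-case price of a hidden regime over finite metrical task systems is therefore $(\log m)^{2+o(1)}$.

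## 1 Introduction

A service hosted on third-party edge servers must repeatedly decide what to rent. Larger allocations cost more, smaller ones send more requests to the cloud, and every change has a price. With several sites, resources and request types, the number of possible allocations is enormous. Demand often has a much simpler description: it moves among a few regimes, such as quiet periods, busy periods and bursts. The provider sees the requests, but not the regime that produced them.

Madnaik, Moharir and Karamchandani [1] study this problem with two rental levels. They prove adversarial and i.i.d. guarantees for their policy Better-Late-than-Never (BLTN). They also simulate it on Gilbert–Elliott arrivals, which are driven by a hidden two-state chain, and find that it stays close to the optimal online policy without knowing the arrival process.

This work asks how general that phenomenon is. With two levels, a constant factor already follows from worst-case analysis. With $n$ levels, worst-case analysis gives $O(\log^2 n)$, however simple the demand is. Can the loss be bounded in terms of the number of regimes alone? Learning the model does not answer this question, because even a policy that knows the model may never be able to identify the current regime.

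### 1.1 Our Contributions

We allow any finite set of levels, any metric switch cost and any nonnegative service costs. Decisions are made after the current demand is seen.

- We propose a randomized policy called Hedged Shortlists (HS). On every stationary hidden Markov input with $m$ regimes, it is within a factor $O(\log^2 m\,(\log\log m)^2)$ of the best policy that sees the regime, up to an additive term that does not grow with time. It is not told $m$ or the model, and it also has the best possible order of competitive ratio for general $n$-level systems (Theorem 1).
- We show that the exponent 2 cannot be improved for general systems, even by a policy that knows the model (Theorem 2).
- The upper bound rests on a geometric result (Theorem 3). Any $m$ functions on a finite metric space can be tracked on an ultrametric with at most $m^{10}$ points, at a movement overhead of $O(\log m\,(\log\log m)^2)$. Neither the size nor the aspect ratio of the space enters.

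These results concern information. We make no claim of computational efficiency.

### 1.2 Related Work

Retrospective hosting policies are analysed in [1, 2], and their regret is studied in [3]. Renting several server types is treated in [4], with a competitive ratio linear in the number of types. Our model is a metrical task system [5]. On $n$ states, the randomized competitive ratio is $O(\log^2 n)$ [6], and this is tight for some metrics [7]. To our knowledge, this was also the best general bound for the comparison studied here.

Stochastic models usually reveal the state of the source. This is the case in Markov paging [8]. Closest to our setting, Coester and Tudose [9] learn near-optimal policies for task systems with Markov requests when the state of the chain is observed. Their optimal policy is our benchmark, and our policy is denied that observation. Optimal switching under a hidden chain is characterized through filtering in [10]. For prediction without switch costs, [11] gives guarantees that depend logarithmically on the number of hidden states.

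We use several known ideas. Serving requests by excursions from a good position appears in work on the stochastic $k$-server problem [12]. Ultrametrics containing several copies of a point appear in the multi-embeddings of Bartal and Mendel [13]. Those represent the whole space, whereas Theorem 3 selects a part whose size depends only on $m$. Its proof uses the approximately stable committees of Jiang, Munagala and Wang [14], with doubly exponential sizes in the spirit of Seymour [15]. We combine policies by exponential weights, following Blum and Burch [16]. Our lower bound adapts the recursion of Bubeck, Coester and Rabani [7, Section 3] so that a policy that sees only the current regime can follow the cheap schedule.

## 2 Setting

A *level* specifies all the resources rented in a time-slot. The set $X$ of levels has size $n\ge2$. Time is slotted, the level rented in slot $t$ is $r_t$, and $r_0$ is given. We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

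### 2.1 Cost Model and Constraints

Changing from level $x$ to level $y$ costs $d(x,y)$, where $d$ is a metric with diameter $\Delta$. The rent and service costs in slot $t$ are described by an arbitrary function $f_t:X\to[0,\infty)$. For example, suppose level $x$ has rent $c_x$ and capacity $\kappa_{x,j}$ for requests of type $j$, and $D_{t,j}$ such requests arrive. If each request forwarded to the cloud costs one unit, then

$$f_t(x)=c_x+\sum_j (D_{t,j}-\kappa_{x,j})^+. \tag{1}$$

The cost of a policy $\mathcal P$ over $T$ slots is

$$C^{\mathcal P}(T)=\sum_{t=1}^T\big(f_t(r_t)+d(r_{t-1},r_t)\big).$$

*Sequence of events.* In slot $t$, the function $f_t$ is revealed and the policy then chooses $r_t$.

*Arrival process.* Arrivals do not depend on the policy's decisions or random choices. In the adversarial setting, the sequence $(f_t)$ is arbitrary. In the stochastic setting we assume the following.

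**Assumption 1 ($m$ hidden regimes).** There are regimes $z_0,z_1,\dots\in[m]$ and a kernel $Q$ such that, given the history up to slot $t-1$, the pair $(z_t,f_t)$ has law $Q(z_{t-1},\cdot)$. The law of $z_0$ is stationary for the chain $(z_t)$, and $\mathbb E\max_x f_1(x)<\infty$.

The case $m=2$ includes i.i.d. arrivals and the Gilbert–Elliott model in steady state. The chain need not be irreducible or aperiodic, and the regimes need not be statistically distinguishable.

**Remark 1.** In [1], the level is chosen before the arrivals are seen. If $|f_t(x)-f_t(y)|\le \eta\, d(x,y)$ always holds, then delaying a policy by one slot multiplies its cost by at most $1+\eta$. Our upper bounds therefore carry over with this factor. The unequal switch costs $W_{HL},W_{LH}$ of [1] can be replaced by their average, which changes any total cost by a bounded amount. One may then take $\eta=2(\kappa_H-\kappa_L)/(W_{HL}+W_{LH})$.

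### 2.2 Performance Metrics

We use three benchmarks over $T$ slots.

- $\mathrm{OFF}(T)$ is the least cost of a schedule that knows $f_1,\dots,f_T$ in advance.
- $\mathrm{ON}(T)$ is the least expected cost of a policy that knows the law of the arrivals and sees $f_1,\dots,f_t$ before choosing $r_t$.
- $\mathrm{INF}(T)$ is the least expected cost of an *informed* policy, which also sees $z_0,\dots,z_t$.

Thus $\mathbb E\,\mathrm{OFF}(T)\le\mathrm{INF}(T)\le\mathrm{ON}(T)$. The *price of a hidden regime* is

$$\Pi(m)=\sup\ \limsup_{T\to\infty}\frac{\mathrm{ON}(T)}{\mathrm{INF}(T)},$$

where the supremum is over all finite metric spaces and all arrival processes satisfying Assumption 1 with $\mathrm{INF}(T)\to\infty$.

*Goal.* We want to determine the growth of $\Pi(m)$ and to attain it without knowing the arrival model.

## 3 Policies

An ultrametric is a metric $u$ with $u(a,c)\le\max\{u(a,b),u(b,c)\}$. We use two published results.

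**Fact 1** ([6, Theorems 1.3 and 4.2]). There is an absolute constant $C_0$ with the following property. Every task system on an $N$-point ultrametric $u$ has a randomized online algorithm whose expected cost on every fixed input is at most $C_0\log(2N)\,(\mathrm{opt}+\operatorname{diam}u)$. Here $\mathrm{opt}$ is the offline optimum.

The result is stated in [6] for hierarchically separated trees, which approximate ultrametrics within a constant factor.

**Fact 2** ([17]). There is a random ultrametric $u$ on $X$ with $u\ge d$ and $\mathbb E\,u(x,y)\le O(\log n)\,d(x,y)$ for all $x,y$.

Let $\mathcal P_0$ be the policy that samples this $u$ and runs the algorithm of Fact 1 on the ultrametric $\min\{u,\Delta\}$. Then

$$\mathbb E\,C^{\mathcal P_0}(T)\le O(\log^2n)\,\big(\mathrm{OFF}(T)+\Delta\big).\tag{2}$$

### 3.1 Renting from a Shortlist

Consider a finite rooted tree in which each node $v$ carries a level $\ell_v\in X$. Different nodes may carry the same level. The edge above each non-root node $w$ has a length $R_w$, which is one of the nonzero distances of $X$. Let $u(v,v')$ be the largest edge length on the path from $v$ to $v'$. This is an ultrametric of diameter at most $\Delta$. We call the tree a *shortlist* if

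$$d(\ell_v,\ell_{v'})\le 6\,u(v,v')\qquad\text{for all nodes }v,v'.\tag{3}$$

For a shortlist $\mathcal T$, the policy $\mathcal P_{\mathcal T}$ runs the algorithm of Fact 1 on the nodes of $\mathcal T$, starting at the root, with costs

$$g_t(v)=\min_{y\in X}\{f_t(y)+d(\ell_v,y)\}.$$

When that algorithm selects $v_t$, the policy rents a level attaining the minimum in $g_t(v_t)$. The nodes thus serve as home positions, and the rented level may lie outside the shortlist.

### 3.2 Hedged Shortlists (HS)

The right shortlist depends on the unknown arrival model, so HS hedges over all small ones. For $N\le n$, there are at most $n^{4N}$ shortlists with node set $[N]$ and root 1, since each node is described by a parent, a level and a distance. Give each corresponding policy the weight $2^{-N-1}n^{-4N}$, and give $\mathcal P_0$ the weight $1/2$. Denote these policies by $\mathcal P_i$ and their weights by $\pi_i$. The weights sum to at most one.

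**Algorithm 1 (HS).** Draw $i_0$ from the distribution $q_0\propto\pi$. In each slot $t$:

1. Simulate every $\mathcal P_i$ on $f_t$.
2. Set $q_t(i)\propto\pi_i\exp(-C^{\mathcal P_i}(t)/\Delta)$.
3. Draw $i_t$ given $i_{t-1}$ from a maximal coupling of $q_{t-1}$ and $q_t$.
4. Rent the level chosen by $\mathcal P_{i_t}$.

### 3.3 An Illustration

One might instead assign a level to each regime and try to estimate the regime. This can lose a factor of order $m$ even with perfect estimates.

Take two levels $L,H$ at distance one. The regime moves left or right on $[m]$ with equal probability, and a move past an endpoint leaves it in place. Regime 1 charges two units at $H$, regime $m$ charges two units at $L$, and all other service costs vanish.

A constant assignment of levels to regimes pays $2/m$ per slot. A nonconstant assignment separates two adjacent regimes and pays at least $1/m$ per slot in switch costs. A policy that switches only when its level is charged pays once per end-to-end crossing, which is $1/(m(m-1))$ per slot.

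Some reluctance to switch, as in BLTN, is therefore essential. Theorem 3 provides it at all distance scales at once.

## 4 Main Results and Discussion

Our first theorem bounds the cost of HS for both kinds of arrivals.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every finite metric space $(X,d)$ with $n\ge2$ and every $T\ge1$.

(a) For every fixed sequence of cost functions,
$$\mathbb E\,C^{\mathrm{HS}}(T)\le C\log^2n\,\big(\mathrm{OFF}(T)+\Delta\big).$$

(b) For every $m\ge2$ and every arrival process satisfying Assumption 1,
$$\mathbb E\,C^{\mathrm{HS}}(T)\le C\,(\log m)^2(\log\log 4m)^2\,\mathrm{INF}(T)+C\,m^{10}\Delta\log n.$$

For stationary Gilbert–Elliott arrivals, the factor in (b) is an absolute constant, however many levels there are. The additive term does not depend on $T$ or on the transition probabilities.

The benchmark in (b) cannot be replaced by the offline optimum. On the uniform metric, i.i.d. arrivals already force a ratio $\Omega(\log n)$ against it [5].

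Next, we show that the dependence on $m$ is nearly optimal.

**Theorem 2.** There is an absolute constant $c>0$ such that, for every sufficiently large $m$, some finite metric space and some arrival process satisfying Assumption 1 have $\mathrm{INF}(T)\to\infty$ and

$$\liminf_{T\to\infty}\frac{\mathrm{ON}(T)}{\mathrm{INF}(T)}\ge c\left(\frac{\log m}{\log\log m}\right)^2.$$

The costs have the form (1), with zero rents and several request types, and the switch cost is an $\ell_\infty$ distance.

Since HS sees only the cost functions, the two theorems give the following.

**Corollary 1.** As $m\to\infty$,

$$\Omega\!\left(\frac{\log^2m}{(\log\log m)^2}\right)\le\Pi(m)\le O\!\left(\log^2m\,(\log\log m)^2\right).$$

The main step towards Theorem 1 is a deterministic statement.

**Theorem 3.** For each $m\ge2$ there is $\lambda\in(0,1)$, with $1/\lambda=O(\log m\,(\log\log4m)^2)$, such that the following holds. Let $(X,d)$ be a finite metric space with at least two points, and let $V_1,\dots,V_m:X\to\mathbb R$ be arbitrary. There is a shortlist with at most $m^{10}$ nodes, and there are prices $p(v)\ge0$ with $p(\mathrm{root})=0$, with this property: for every node $v$, every $y\in X$ and every $z\in[m]$, some node $v'$ satisfies

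$$V_z(\ell_{v'})+p(v')+\lambda\,u(v,v')\ \le\ V_z(y)+p(v)+\tfrac12\,d(\ell_v,y).\tag{4}$$

In the application, $V_z$ is the informed cost-to-go in regime $z$. Suppose an informed policy leaves the shortlist, moving from $\ell_v$ to $y$. By (4), half the length of that move pays for a return to the shortlist. It covers both the change in cost-to-go and a $\lambda$ fraction of the ultrametric movement. The price terms telescope over time.

## 5 Conclusion

For stationary Markov-modulated demand and metric switch costs, the factor lost by not seeing the regime is bounded in terms of the number of regimes alone. Its worst-case value is $\log^2m$ up to powers of $\log\log m$, and one model-free policy attains this while keeping an $O(\log^2n)$ adversarial guarantee. It remains open to remove the $\log\log m$ factors and to find an efficient model-free policy with the same guarantee.

## References

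1. A. Madnaik, S. Moharir, N. Karamchandani. Renting edge computing resources for service hosting. arXiv:2207.14690.
2. V. S. Ch. Lakshmi Narayana, S. Moharir, N. Karamchandani. On renting edge resources for service hosting. arXiv:1912.11300.
3. R. S. Prakash, N. Karamchandani, S. Moharir. On the regret of online edge service hosting. arXiv:2303.06851.
4. S. Albers, J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692.
5. A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. J. ACM, 1992.
6. S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SIAM J. Comput., 2021. arXiv:1807.04404.
7. S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! STOC 2023. arXiv:2211.05753.
8. A. Karlin, S. Phillips, P. Raghavan. Markov paging. SIAM J. Comput., 2000.
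9. C. Coester, A. Tudose. Markov metrical task systems. arXiv:2611.37867.
10. E. Bayraktar, M. Ludkovski. Sequential tracking of a hidden Markov chain using point process observations. arXiv:0712.0413.
11. V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC 2018.
12. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, S. Seddighin. Stochastic $k$-server: how should Uber work? ICALP 2017.
13. Y. Bartal, M. Mendel. Multiembedding of metric spaces. SIAM J. Comput., 2004.
14. Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.
15. P. D. Seymour. Packing directed circuits fractionally. Combinatorica, 1995.
16. A. Blum, C. Burch. On-line learning and the metrical task system problem. Machine Learning, 2000.
17. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.

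# Appendix

## A Proof Outlines

### A.1 Proof Outline for Theorem 3

Each node is responsible for a set of regimes and carries a penalty function on $X$. Its level is a median for those regimes. No other location can then attract more than two thirds of them, so the tree has depth $O(\log m)$.

The children are drawn from $O(\log\log m)$ committees of rapidly increasing size, with larger committees charged slightly more. A child from a large committee is then useful to very few regimes, which keeps the tree polynomial in size.

A node keeps every regime for which it is nearly the best option. Hence, whenever a regime forces a departure from a subtree, the saving pays for the move.

### A.2 Proof Outline for Theorem 1

We apply Theorem 3 to the discounted informed value functions. This gives a fixed shortlist on which the offline optimum has expected cost $O(1/\lambda)(\mathrm{INF}(T)+\Delta)$. The algorithm of Fact 1 loses a further factor $O(\log m)$, and hedging loses a factor two and an additive term.

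### A.3 Proof Outline for Theorem 2

Each step of a recursion adds a coordinate and $k$ fair signs. A policy at the correct end of the new coordinate is excused from one sub-instance. Without the regime, it guesses correctly half the time. The regime reveals the majority sign, which gives order $\sqrt k$ additional correct guesses. Taking $k$ proportional to the current ratio increases the square root of the ratio by a constant, and multiplies the number of regimes by $O(k^2)$.

## B Proofs

### B.1 Proof of Theorem 3

We first state the committee theorem of [14] and include its proof for completeness. A voter $z$ has a cost function $h_z$ on a finite nonempty set $Y$ of candidates. For $A\subseteq Y$, put $h_z(A)=\min_{x\in A}h_z(x)$, with $h_z(\emptyset)=\infty$. The voter *prefers* $x$ to $A$ if $h_z(x)<h_z(A)$.

**Lemma 1** ([14]). For every finite set $S$ of voters and every integer $k\ge1$, there is $A\subseteq Y$ with $|A|\le16k$ such that each candidate is preferred to $A$ by at most $|S|/k$ voters.

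*Proof.* Fix $S'\subseteq S$ and an integer $q\ge0$. Among $q+1$ independent samples from any distribution on $Y$, the first is strictly best for a given voter with probability at most $1/(q+1)$. By the minimax theorem, there is therefore a random set $\mathbf A$ of size at most $q$ such that every $x$ is preferred to $\mathbf A$ by at most $|S'|/(q+1)$ voters of $S'$ in expectation.

Call $A'$ *good* for $z$ if $\mathbb P(h_z(\mathbf A)\ge h_z(A'))\ge1/4$. The set $\mathbf A$ is good for $z$ with probability at least $3/4$. Hence some realization $A'$ is good for at least three quarters of $S'$. If such a voter prefers $x$ to $A'$, then it prefers $x$ to $\mathbf A$ with probability at least $1/4$. So at most $4|S'|/(q+1)$ of these voters prefer $x$ to $A'$.

Apply this step for $j=0,1,\dots$ with $q=\lfloor8k/2^j\rfloor$, each time removing the voters for whom the chosen set is good. At most $|S|/4^j$ voters enter step $j$, so the process ends. The union of the chosen sets has size at most $16k$. Each candidate is preferred to it by at most
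$$\sum_{j\ge0}\frac{4|S|\,4^{-j}}{8k\,2^{-j}}=\frac{|S|}{k}$$
voters. ∎

**Parameters.** Let $k_i=2^{2^i}$, let $L$ be the least index with $k_L>m$, and let $H=\lfloor\log_{3/2}m\rfloor$. Set

$$\lambda=\frac1{120(H+1)(L+1)^2},\qquad \alpha=3(L+1)\lambda,\qquad \beta=2\alpha+\frac{6\alpha^2}{\lambda}.$$

Then $1/\lambda$ has the required order, and $4\alpha\le\beta\le60(L+1)^2\lambda$. In particular,

$$H\beta+2\alpha\le\tfrac12.\tag{5}$$

For $0\le i\le L$, put $s_i=\alpha+(3i+1)\lambda$. These numbers satisfy

$$s_0-\lambda=\alpha,\qquad s_i-\lambda=s_{i-1}+2\lambda,\qquad s_L+2\lambda=2\alpha.\tag{6}$$

**Construction.** Each node $v$ has a nonempty set $S_v\subseteq[m]$ and a penalty $\psi_v:X\to[0,\infty)$. The root has $S_v=[m]$ and $\psi_v=0$. For $z\in S_v$, define $G^v_z=V_z+\psi_v$ and

$$U^v_z(x)=\min_y\{G^v_z(y)+2\alpha\,d(x,y)\},\qquad W^v_z(x)=\min_y\{G^v_z(y)+\beta\,d(x,y)\}.$$

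Then $U^v_z\le W^v_z\le G^v_z$, and $U^v_z$ is $2\alpha$-Lipschitz. Node $v$ is processed as follows.

1. Let $\ell_v$ minimize $\sum_{z\in S_v}U^v_z$, and set $p(v)=\psi_v(\ell_v)$.
2. For each $0\le i\le L$, obtain a committee $A_i$ from Lemma 1 with parameter $k_i$, voters $S_v$, candidates $X\setminus\{\ell_v\}$ and costs
$$h_{z,i}(x)=W^v_z(x)+(s_i+2\lambda)\,d(\ell_v,x).$$
3. Each pair $w=(x,i)$ with $x\in A_i$ is an *option*. Put $R_w=d(\ell_v,x)>0$ and
$$\psi_w(y)=\psi_v(y)+s_iR_w+\beta\,d(x,y).$$
For $z\in S_v$, the value of this option is
$$\mu^w_z=\min_y\{V_z(y)+\psi_w(y)\}=W^v_z(x)+s_iR_w.$$
4. For $z\in S_v$, put
$$\nu^v_z=\min\Big\{G^v_z(\ell_v),\ \min_{\text{options }w}\big(\mu^w_z+2\lambda R_w\big)\Big\}.$$
5. For each option $w$, put
$$S_w=\{z\in S_v:\ \mu^w_z-\lambda R_w<\nu^v_z\}.$$
The options with $S_w\ne\emptyset$ become the children of $v$ and are processed in the same way.

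The next lemma says that every regime kept by a child gains from moving there.

**Lemma 2.** For $z\in S_v$ we have $\nu^v_z\le U^v_z(\ell_v)$. If $w=(x,i)$ is a child of $v$ and $z\in S_w$, then

$$W^v_z(x)+\alpha R_w<U^v_z(\ell_v).\tag{7}$$

*Proof.* Since $k_L>m$, no voter prefers any candidate to $A_L$. By (6), every $x'\ne\ell_v$ therefore satisfies
$$\nu^v_z\le h_{z,L}(A_L)\le h_{z,L}(x')\le G^v_z(x')+2\alpha\,d(\ell_v,x').$$
The resulting bound on $\nu^v_z$ also holds for $x'=\ell_v$, by definition. Minimizing over $x'$ gives the first claim. For $z\in S_w$, we have $W^v_z(x)+\alpha R_w\le\mu^w_z-\lambda R_w<\nu^v_z$, which gives (7). ∎

We now bound the size of the tree.

**Lemma 3.** The tree has depth at most $H$ and at most $m^{10}$ nodes.

*Proof.* Let $w=(x,i)$ be a child of $v$. By (7) and $U^v_z\le W^v_z$, the difference $U^v_z(x)-U^v_z(\ell_v)$ is less than $-\alpha R_w$ for $z\in S_w$. For the other $z\in S_v$, it is at most $2\alpha R_w$. By the choice of $\ell_v$, these differences have nonnegative sum. Hence $|S_w|\le\frac23|S_v|$, which proves the depth bound.

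If $i\ge1$ and $z\in S_w$, then (6) gives
$$h_{z,i-1}(x)=\mu^w_z-\lambda R_w<\nu^v_z\le h_{z,i-1}(A_{i-1}).$$
Thus $z$ prefers $x$ to $A_{i-1}$, and so $|S_w|\le|S_v|/k_{i-1}$.

We show by induction that the subtree of $v$ has at most $|S_v|^{10}$ nodes. If $|S_v|=1$, there are no children. Otherwise, there are at most 32 children with $i=0$, and at most $16k_{i-1}^2$ children for each $i\ge1$. The number of nodes is then at most
$$|S_v|^{10}\Big(2^{-10}+32\,(2/3)^{10}+16\sum_{i\ge0}k_i^{-8}\Big)<|S_v|^{10}.\qquad∎$$

The next lemma shows that the subtree of a child works at a smaller scale and nearly attains the child's value.

**Lemma 4.** Let $w=(x,i)$ be a child of $v$. Then:

(a) $d(\ell_v,\ell_w)\le2R_w$;

(b) $U^w_z(\ell_w)\le\mu^w_z+\lambda R_w$ for all $z\in S_w$;

(c) $R_{w'}\le R_w/3$ for every child $w'$ of $w$.

*Proof.* Put $\rho=\lambda R_w/(6\alpha)=\alpha R_w/(\beta-2\alpha)$, and let $z\in S_w$. By (7) and the Lipschitz property, $W^v_z(x)\le U^v_z(x)+\alpha R_w$. Hence, for every $y$,

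$$\begin{aligned}G^w_z(y)-\mu^w_z&=G^v_z(y)+\beta\,d(x,y)-W^v_z(x)\\&\ge U^v_z(x)+(\beta-2\alpha)\,d(x,y)-W^v_z(x)\\&\ge(\beta-2\alpha)\,\big(d(x,y)-\rho\big).\end{aligned}$$

So every minimizer of $G^w_z$ lies within distance $\rho$ of $x$. The left side is nonnegative and $\beta\ge4\alpha$, so it is also at least $2\alpha(d(x,y)-\rho)$. These two facts and the triangle inequality give, for every $x'\in X$,

$$2\alpha\big(d(x,x')-\rho\big)\le U^w_z(x')-\mu^w_z\le2\alpha\big(d(x,x')+\rho\big).\tag{8}$$

By construction, $\sum_{z\in S_w}U^w_z(\ell_w)\le\sum_{z\in S_w}U^w_z(x)$. With (8), this gives $d(x,\ell_w)\le2\rho\le R_w$, which proves (a). Applying (8) again gives $U^w_z(\ell_w)\le\mu^w_z+6\alpha\rho$, which is (b).

For (c), let $w'=(x',i')$ and take $z\in S_{w'}$. Since $W^w_z\ge\mu^w_z$, inequality (7) at $w$ and part (b) give
$$\mu^w_z+\alpha R_{w'}\le W^w_z(x')+\alpha R_{w'}<U^w_z(\ell_w)\le\mu^w_z+\lambda R_w.$$
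Finally, $\alpha\ge3\lambda$. ∎

A path in the tree consists of at most two descending chains. By Lemma 4(c), its edge lengths sum to at most three times the largest one. Lemma 4(a) now gives (3), so the tree is a shortlist.

**Lemma 5.** If $z\in S_v$, then some node $v'$ in the subtree of $v$ satisfies
$$V_z(\ell_{v'})+p(v')+\lambda\,u(v,v')\le\nu^v_z.$$

*Proof.* We use induction from the leaves. If $\nu^v_z=G^v_z(\ell_v)$, take $v'=v$. Otherwise, $\nu^v_z=\mu^w_z+2\lambda R_w$ for some option $w$. Then $z\in S_w$, so $w$ is a child. The induction hypothesis, Lemma 2 and Lemma 4(b) give a node $v'$ with
$$V_z(\ell_{v'})+p(v')+\lambda\,u(w,v')\le\nu^w_z\le\mu^w_z+\lambda R_w=\nu^v_z-\lambda R_w.$$
The claim follows from $u(v,v')\le R_w+u(w,v')$. ∎

*Proof of Theorem 3.* It remains to prove (4). Fix $v,y,z$, and let $\bar v$ be the deepest ancestor of $v$, possibly $v$ itself, with $z\in S_{\bar v}$. We claim that

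$$\nu^{\bar v}_z+\lambda\,u(v,\bar v)\le V_z(y)+\psi_v(y)+2\alpha\,d(\ell_v,y).\tag{9}$$

If $\bar v=v$, this follows from Lemma 2. Otherwise, let $w$ be the child of $\bar v$ on the path to $v$. Then $z\notin S_w$, and $u(v,\bar v)=R_w$ by Lemma 4(c). Penalties increase down the tree, so
$$\nu^{\bar v}_z+\lambda R_w\le\mu^w_z\le V_z(y)+\psi_w(y)\le V_z(y)+\psi_v(y).$$
This proves (9).

By Lemma 3, $\psi_v$ is $H\beta$-Lipschitz. By (5), the right side of (9) is therefore at most $V_z(y)+p(v)+\frac12d(\ell_v,y)$. Apply Lemma 5 at $\bar v$ and use $u(v,v')\le u(v,\bar v)+u(\bar v,v')$ to obtain (4). ∎

### B.2 Proof of Theorem 1

For a shortlist $\mathcal T$, let $\mathrm{opt}_{\mathcal T}$ be the minimum of $\sum_{t=1}^T(g_t(v_t)+u(v_{t-1},v_t))$ over node sequences starting at the root.

**Lemma 6.** Under Assumption 1, for every $T$ there is a non-random shortlist $\mathcal T$ with at most $m^{10}$ nodes such that
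$$\mathbb E\,\mathrm{opt}_{\mathcal T}\le\frac{84}{\lambda}\big(\mathrm{INF}(T)+\Delta\big).$$

*Proof.* Regimes of stationary probability zero almost surely never occur; set $V_z=0$ for them. Let $\gamma=1-1/(2T)$, so that $1/2\le\gamma^T\le e^{-1/2}$. For the remaining regimes, let $V_z\ge0$ be the solution of

$$V_z(x)=\mathbb E\Big[\min_y\{d(x,y)+f_1(y)+\gamma V_{z_1}(y)\}\ \Big|\ z_0=z\Big].\tag{10}$$

It exists because the right side is a contraction in the maximum norm. Iterating (10) shows that $V_z(x)$ is at most the expected discounted cost of any informed policy started at level $x$ in regime $z$.

One such policy restarts an optimal $T$-slot informed policy in each block of $T$ slots, paying at most $\Delta$ extra per block. By stationarity, every $x$ satisfies

$$\mathbb E\,V_{z_0}(x)\le\frac{\mathrm{INF}(T)+\Delta}{1-\gamma^T}\le3\big(\mathrm{INF}(T)+\Delta\big).\tag{11}$$

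Apply Theorem 3 to these functions, and define a node sequence as follows. Let $v_0$ be the root. In slot $t$, let $y_t$ minimize $d(\ell_{v_{t-1}},y)+f_t(y)+\gamma V_{z_t}(y)$, and let $v_t$ be the node given by (4) for $(v_{t-1},y_t,z_t)$. Ties are broken by a fixed order. Write
$$\delta_t=d(\ell_{v_{t-1}},y_t),\qquad u_t=u(v_{t-1},v_t),\qquad\Phi_t=V_{z_t}(\ell_{v_t})+p(v_t)\ge0.$$

Multiply (4) by $\gamma$ and add the inequality $\frac12g_t(v_{t-1})\le f_t(y_t)+\frac12\delta_t$. Since $p\ge0$, this gives
$$\tfrac12g_t(v_{t-1})+\gamma\lambda u_t+\gamma\Phi_t\le\delta_t+f_t(y_t)+\gamma V_{z_t}(y_t)+p(v_{t-1}).$$

By (10), the right side has conditional expectation $\Phi_{t-1}$ given the history up to slot $t-1$. Multiply by $\gamma^{t-1}\ge1/2$ and sum over $t\le T$. The potential terms telescope, so
$$\mathbb E\sum_{t=1}^T\Big(\tfrac12g_t(v_{t-1})+\gamma\lambda u_t\Big)\le2\,\mathbb E\,\Phi_0.$$

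By (3), $g_t(v_t)\le g_t(v_{t-1})+6u_t$. Hence
$$g_t(v_t)+u_t\le\frac{14}{\lambda}\Big(\tfrac12g_t(v_{t-1})+\gamma\lambda u_t\Big).$$
The lemma follows from (11) and $p(v_0)=0$. ∎

The node sequence above uses the hidden regimes, but only to bound an offline optimum. The policy $\mathcal P_{\mathcal T}$ competes with that optimum without them.

**Lemma 7.** If $\mathcal T$ has $N$ nodes, then for every fixed input,
$$\mathbb E\,C^{\mathcal P_{\mathcal T}}(T)\le\Delta+6C_0\log(2N)\,(\mathrm{opt}_{\mathcal T}+\Delta).$$

*Proof.* Let $v_t$ be the nodes selected by the policy. By (3),
$$d(r_{t-1},r_t)\le d(r_{t-1},\ell_{v_{t-1}})+6u(v_{t-1},v_t)+d(\ell_{v_t},r_t).$$
The total cost is therefore at most $\Delta+\sum_t(2g_t(v_t)+6u(v_{t-1},v_t))$. Now apply Fact 1. ∎

The last lemma is the usual analysis of exponential weights.

**Lemma 8.** For every fixed input and every $i$,
$$\mathbb E\,C^{\mathrm{HS}}(T)\le2\,\mathbb E\,C^{\mathcal P_i}(T)+2\Delta\ln(1/\pi_i).$$

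*Proof.* Condition on the random choices of the simulated policies. Let $c_t(j)$ be the cost of $\mathcal P_j$ in slot $t$, and put
$$\Lambda_t=-\Delta\ln\sum_j\pi_je^{-C^{\mathcal P_j}(t)/\Delta},\qquad\omega_t=\Lambda_t-\Lambda_{t-1}\ge0.$$
In slot $t$, HS pays at most $c_t(i_t)+\Delta\mathbf 1\{i_t\ne i_{t-1}\}$.

We have $\sum_jq_t(j)e^{c_t(j)/\Delta}=e^{\omega_t/\Delta}$, so Jensen's inequality gives $\mathbb E\,c_t(i_t)\le\omega_t$. Both $q_{t-1}(j)$ and $q_t(j)$ are at least $q_{t-1}(j)e^{-c_t(j)/\Delta}$, and these lower bounds sum to $e^{-\omega_t/\Delta}$. Hence $\mathbb P(i_t\ne i_{t-1})\le\omega_t/\Delta$.

The expected total cost is thus at most $2(\Lambda_T-\Lambda_0)$. Finally, $\Lambda_0\ge0$ and $\Lambda_T\le C^{\mathcal P_i}(T)+\Delta\ln(1/\pi_i)$. ∎

*Proof of Theorem 1.* Part (a) follows from (2) and Lemma 8.

For (b), suppose first that $n<m^{10}$. Then $\log n\le10\log m$, and the claim follows from (a) and $\mathbb E\,\mathrm{OFF}(T)\le\mathrm{INF}(T)$.

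If $n\ge m^{10}$, then HS simulates the policy for the shortlist of Lemma 6, with a weight $\pi$ satisfying $\ln(1/\pi)=O(m^{10}\log n)$. Apply Lemmas 7 and 8 conditionally on the arrivals, and then Lemma 6. This gives
$$\mathbb E\,C^{\mathrm{HS}}(T)\le O\Big(\frac{\log m}{\lambda}\Big)\big(\mathrm{INF}(T)+\Delta\big)+O(m^{10}\Delta\log n),$$
which implies (b). ∎

### B.3 Proof of Theorem 2

The notation in this subsection is independent of that in B.1.

Each request will be a nonempty set $F_t\subseteq X$, with $f_t=0$ on $F_t$ and $f_t=2\Delta$ elsewhere. The diameter $\Delta$ will be an integer. To write this in the form (1), use one request type for each set $F$. Level $x$ has capacity $2\Delta$ for this type if $x\in F$ and zero otherwise, and $2\Delta$ requests of type $F_t$ arrive in slot $t$.

Replacing a choice $r_t\notin F_t$ by a point of $F_t$ saves $2\Delta$ and adds at most $2\Delta$ in switch costs. We may therefore restrict attention to *feasible* policies, which always choose $r_t\in F_t$.

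**Construction.** We define spaces $X_j$ with the $\ell_\infty$ metric, random request sequences of fixed length called *$j$-episodes*, and random variables $A_j,B_j$. These will bound the informed cost from above and the uninformed cost from below. Write $a_j=\mathbb EA_j$, $b_j=\mathbb EB_j$ and $\theta_j=b_j/a_j$.

Let $X_0=\{0,1\}$. A 0-episode requests $\{1\}$ and then $\{0\}$. Put $A_0=2$ and $B_0=1$.

Given stage $j$, let $k=k_j=\lceil72\theta_j\rceil$, $K=\lceil2b_j\rceil$ and $I=\{-K,\dots,K\}$. Set $X_{j+1}=X_j\times I$. A $(j+1)$-episode consists of $2k$ independent copies of a $j$-episode, modified using independent fair signs $\varepsilon_1,\dots,\varepsilon_k$.

- The first $k$ copies are *open*: each request $F$ becomes $F\times I$.
- The last $k$ copies are *gated*: in the $i$-th of these, each request $F$ becomes $(F\times I)\cup(X_j\times\{\varepsilon_iK\})$.

Let $M=(k-|\sum_i\varepsilon_i|)/2$ be the number of minority signs, and define

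$$A_{j+1}=\max\Big\{2K,\sum_{i=1}^kA^{(i)}\Big\}+\sum_{i=1}^MA^{(k+i)},\qquad B_{j+1}=\sum_{i=1}^kB^{(i)}+\sum_{i=1}^k\xi_i\min\{B^{(k+i)},K\}.$$

Here $A^{(i)}$ and $B^{(i)}$ are copies of $A_j$ and $B_j$, and the $\xi_i$ are uniform on $\{0,1\}$. These variables are independent of each other and of the signs.

**Regimes.** A 0-episode has two regimes, one for each slot. The regime in a $(j+1)$-episode records:

- the index of the current copy;
- the number of positive signs among the gated copies not yet completed;
- the current sign, with a fixed dummy value in open copies;
- the regime within the current copy.

Given the past, the remaining signs are uniformly ordered subject to their recorded count. The regimes therefore form a Markov chain, and the current regime determines the request. A $J$-episode uses at most

$$2\prod_{j<J}4k_j(k_j+1)\tag{12}$$

regimes.

**Lemma 9.** From any starting level, an informed policy can serve a $j$-episode at expected cost at most $a_j$.

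*Proof.* A *step* changes each coordinate by at most one, so it costs at most one. Steps may be idle, and several may be taken in one slot. We construct by induction a feasible policy whose number of steps has the law of $A_j$ and does not depend on the starting level. For $j=0$, take one step to 1 and one step to 0.

At the start of a $(j+1)$-episode, the regime reveals a majority sign $s$. In the open copies, run the policy for stage $j$. During each of its steps, also move the last coordinate one unit towards $sK$, unless it is already there. If fewer than $2K$ steps have been taken by the end of the open copies, take the missing steps next. The last coordinate is then $sK$.

In a gated copy with sign $s$, do nothing. In each of the other $M$ gated copies, run the policy for stage $j$ with the last coordinate fixed. The total number of steps has the law of $A_{j+1}$. ∎

**Lemma 10.** Consider a feasible policy that sees only the requests, and whose starting level and random choices are independent of a $j$-episode. Its cost in that episode stochastically dominates $B_j$.

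*Proof.* For $j=0$, the policy must move from 1 to 0.

For the induction step, consider one copy within a $(j+1)$-episode. Condition on the starting level, the policy's random choices, and all earlier copies and signs. The current copy and its sign are independent of this information.

If the copy is open, projecting the policy onto $X_j$ gives a feasible policy of no greater cost. Its cost therefore dominates $B_j$.

Suppose the copy is gated. Let $h$ be the last coordinate just before it begins, and choose a sign $s$ with $sh\le0$. With probability $1/2$, the copy has sign $s$; condition on this event. Define a policy on $X_j$ that follows the projection until just before the last coordinate first equals $sK$, and makes arbitrary feasible choices from then on. This policy is feasible, so its cost $Y$ dominates $B_j$. The original policy pays at least $K$ if it reaches $sK$, and at least $Y$ otherwise. Hence its cost in a gated copy dominates $\xi\min\{B_j,K\}$, where $\xi$ is an independent fair bit.

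These dominations hold conditionally on all earlier copies. The total cost therefore dominates the corresponding sum of independent variables, which is $B_{j+1}$. ∎

The next lemma gives the growth of the ratio.

**Lemma 11.** For all $j\ge0$, we have $\theta_j+\sqrt{\theta_j}/104\le\theta_{j+1}\le\frac32\theta_j$.

*Proof.* We prove the claim together with the invariants
$$\theta_j\ge\tfrac12,\qquad b_j\ge1,\qquad\operatorname{Var}A_j\le a_j^2,\qquad\operatorname{Var}B_j\le2b_j^2/k_j,$$
which hold for $j=0$. Drop the index $j$, and use primes for stage $j+1$. The invariants give $36\le k\le74\theta$ and $2K\le6b\le ka/2$. We will use the inequality $(x-t)^+\le x^2/(4t)$, valid for $t>0$.

*Means.* Let $\Sigma=\sum_{i\le k}A^{(i)}$. Then
$$\mathbb E(2K-\Sigma)^+\le\mathbb E\big((ka-\Sigma)-ka/2\big)^+\le\frac{ka^2}{2ka}=\frac a2.$$
The sum of the signs has second moment $k$ and fourth moment at most $3k^2$. Hölder's inequality gives $\mathbb E|\sum_i\varepsilon_i|\ge\sqrt{k/3}$, so $\mathbb EM\le k/2-\sqrt k/4$. Also, since $K\ge2b$,
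$$\mathbb E(B-K)^+\le\frac{\operatorname{Var}B}{4b}\le\frac b{2k}.$$
It follows that
$$ka\le a'\le\Big(\frac{3k}2+\frac12-\frac{\sqrt k}4\Big)a,\qquad\Big(\frac{3k}2-\frac14\Big)b\le b'\le\frac{3k}2\,b.$$
Hence $\theta'\le\frac32\theta$. Since $\sqrt k\ge6$, we also get
$$\frac{\theta'}{\theta}\ge1+\frac{(\sqrt k-3)/4}{3k/2}\ge1+\frac1{12\sqrt k}\ge1+\frac1{104\sqrt\theta}.$$
This proves the claim and the first two invariants. It also gives $k'\le2k$.

*Variances.* Applying a 1-Lipschitz function does not increase variance. Thus $\operatorname{Var}M\le k/4$, and
$$\operatorname{Var}A'\le ka^2+(\mathbb EM)\,a^2+(\operatorname{Var}M)\,a^2\le2ka^2\le(a')^2.$$
Finally, using $b'\ge kb$,
$$\operatorname{Var}B'\le k\operatorname{Var}B+\frac k2\,\mathbb EB^2\le\Big(\frac k2+3\Big)b^2\le kb^2\le\frac{(b')^2}{k}\le\frac{2(b')^2}{k'}.\qquad∎$$

*Proof of Theorem 2.* Lemma 11 implies $\sqrt{\theta_{j+1}}\ge\sqrt{\theta_j}+1/240$. Given a target $\theta\ge2$, let $J$ be the first index with $\theta_J\ge\theta$. Then $J=O(\sqrt\theta)$, and $k_j\le74\theta$ for $j<J$. By (12), a $J$-episode uses $\exp(O(\sqrt\theta\log\theta))$ regimes. This is at most $m$ when $\theta=c(\log m/\log\log m)^2$, for a sufficiently small absolute constant $c$ and all large $m$.

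Let $\tau$ be the length of a $J$-episode. Concatenate independent $J$-episodes, starting at a uniformly random position in the first. The regimes then form a stationary time-homogeneous chain, so Assumption 1 holds.

The first $T$ slots contain between $T/\tau-2$ and $T/\tau$ complete episodes, and at most $2\tau$ other slots. Lemma 10 applies to each complete episode, even if the policy is told where episodes begin. Together with Lemma 9, it gives
$$\mathrm{ON}(T)\ge\Big(\frac T\tau-2\Big)b_J,\qquad\mathrm{INF}(T)\le\frac T\tau\,a_J+2\tau\Delta.$$

The first two requests of every episode are disjoint, so $\mathrm{INF}(T)\to\infty$. Hence
$$\liminf_{T\to\infty}\frac{\mathrm{ON}(T)}{\mathrm{INF}(T)}\ge\theta_J\ge c\left(\frac{\log m}{\log\log m}\right)^2.\qquad∎$$
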